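# Bayes factor rates beyond normality: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossell and Rubio (2018) gave the rates at which Laplace-approximated Bayes factors discard wrong regression models, when errors are modelled as two-piece Normal or Laplace but may follow another law. We derive these rates, for local and non-local priors, from one inequality: up to a term of bounded expectation, the log-likelihood lies below a paraboloid on the whole parameter space. The inequality has an elementary proof that covers both error families at once. We need no concavity, no limiting distribution and no convergence rate for the posterior mode, and the argument also handles exact Bayes factors. The original proof relies on moment and non-degeneracy conditions that its statement omits. We state them, and show by examples that the result is false if either is dropped.

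## 1. Introduction

Error distributions in regression are mostly chosen for convenience, so it matters how Bayes factors behave when the choice is wrong. Consider the linear model
$$y_i=x_i^T\theta+\epsilon_i,\qquad i=1,\dots,n,$$
with a fixed number $p$ of covariates. Rossell and Rubio (2018), henceforth RR, model the errors as Normal or Laplace, possibly asymmetric, and select the variables and the error law jointly. Their main result (Proposition 5) compares a model $\gamma$ with the Kullback–Leibler optimal model $\gamma^*$. If $\gamma$ omits a needed parameter, the Bayes factor vanishes exponentially. If it adds spurious variables, each costs a factor $n^{-1/2}$ under a local prior, $n^{-3/2}$ under the product moment (pMOM) prior and $e^{-c\sqrt n}$ under the product exponential moment (peMOM) prior. The last two are non-local priors in the sense of Johnson and Rossell (2010).

The proof in RR has several stages. Concavity is used to obtain consistency, and Theorem 5.23 of van der Vaart (1998) to obtain asymptotic normality. The likelihood ratio is treated by weighted least squares in one family and through Koenker and Bassett (1982) in the other. Finally, the posterior mode is located under each non-local prior, following Rossell and Telesca (2017). Later work also proceeds through local expansions. Rossell and Rubio (2023) cover concave log-likelihoods with the tools of Hjort and Pollard (2011), and Hadj-Amar and Jewson (2026) follow their plan for quasi-posteriors. Jewson and Rossell (2022) allow general losses, evaluating the non-local prior at the mode obtained under a local one. See also Hong and Preston (2012) on selection consistency under misspecification, and Nava and Sigrist (2026) on Laplace approximations in quantile regression.

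We replace these stages by the bound
$$\ell(\eta)\le \ell(\eta^*)+O_p(1)-\lambda n\|\eta-\eta^*\|^2\qquad\text{for all }\eta\text{ simultaneously},$$
where $\ell$ is the log-likelihood and $\eta^*$ the optimal parameter. Since it holds everywhere, it holds at the posterior mode. The effect of a non-local prior is then found by maximizing $t^2e^{-\lambda nt^2}$ or $e^{-g/t^2-\lambda nt^2}$ over a real number $t$.

Bounds of this shape are known in M-estimation, where they are obtained from entropy inequalities applied on a sequence of shells (Kim and Pollard, 1990, Lemma 4.1; compare van der Vaart, 1998, Corollary 5.53). We avoid that machinery with two ideas from learning theory. One is to keep the quadratic term inside the supremum and complete the square, as in Liang, Rakhlin and Sridharan (2015). The other is the contraction step of Maurer (2016), which extends that of Meir and Zhang (2003) and which we prove in full. Our contribution is the reduction of the Bayes factor rates to these two steps, together with the counterexamples in Section 6.

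Sections 2 and 3 describe the likelihood and priors. Section 4 gives the conditions and the quadratic bound, Section 5 the rates, Section 6 the counterexamples and Section 7 some closing remarks. Proofs are in the supplementary material and use no result from RR.

## 2. Log-likelihood

Let $\vartheta>0$ be the squared scale and $\alpha\in(-1,1)$ the asymmetry. As in RR, we work with $\eta=(\theta,\tau,\xi)$, where $\tau=\log\vartheta$ and $\xi=\operatorname{atanh}\alpha$. Normal tails are indexed by $k=1$ and Laplace tails by $k=2$, and we put $q=3-k$. One observation has log-density
$$m_\eta(y,x)=-c_k-\frac\tau2-\frac{e^{-q\tau/2}}{q}\,\rho_{\theta,\alpha}(y,x),\qquad 
\rho_{\theta,\alpha}(y,x)=\frac{(x^T\theta-y)_+^q}{(1+\alpha)^q}+\frac{(y-x^T\theta)_+^q}{(1-\alpha)^q},\tag{1}$$
where $c_1=\frac12\log(2\pi)$ and $c_2=\log2$. Write $\ell(\eta)=\sum_i m_\eta(y_i,x_i)$ and $M_k(\eta)=E\,m_\eta(y_1,x_1)$. We drop $k$ when it is clear.

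A model $\gamma$ specifies $k$ and the set $S_\gamma$ of coordinates among $\theta_1,\dots,\theta_p,\xi$ that are free. The others are zero, and $\tau$ is always free. The model has $p_\gamma$ regression coefficients and dimension $d_\gamma=|S_\gamma|+1$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between lines. From (1), for $\eta,\eta'$ in any fixed ball,
$$|m_\eta-m_{\eta'}|\le F\,\|\eta-\eta'\|,\qquad F(y,x)=C(1+|y|+\|x\|)^q.\tag{2}$$

Property (2) takes the place of concavity. Propositions 1 and 2 of RR state that $\ell$ is jointly concave in $(\theta,\alpha)$, but this already fails for $n=p=1$. Indeed, for $q=1,2$ the function $(u,v)\mapsto(u/v)^q$ has a negative Hessian determinant on $u,v>0$.

## 3. Prior formulation

The three priors in the theorem have the form
$$p(\eta\mid\gamma)=u_\gamma(\eta)\prod_{j\in S_\gamma}\kappa_j(\eta),\qquad
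\kappa_j(\eta)=\begin{cases}1&\text{local},\\ \eta_j^2&\text{pMOM},\\ \exp\{-g_j(\tau)/\eta_j^2\}&\text{peMOM}.\end{cases}\tag{3}$$
Here $g_j(\tau)=kg_\theta e^\tau$ for a regression coefficient and $g_j(\tau)=g_\alpha$ for the asymmetry, with $g_\theta,g_\alpha>0$ fixed. The factor $u_\gamma$ is positive and continuous. For pMOM and peMOM it collects the Normal and inverse gamma densities and the Jacobian, and is smooth.

## 4. Parameter estimation

### 4.1. Conditions

We use Conditions A1–A4 of RR, with the moment orders of their Proposition 4.

**A1.** The parameter space $\Gamma$ is a compact convex set of values $(\theta,\vartheta,\alpha)\in\mathbb R^p\times(0,\infty)\times(-1,1)$.

**A2.** The pairs $(y_i,x_i)$ are i.i.d. with $y_i=x_i^T\theta_0+\epsilon_i$, where $\epsilon_i$ is independent of $x_i$ and has a density $s_0>0$.

**A3.** $X^TX=\sum_i x_ix_i^T$ is almost surely positive definite for large $n$.

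**A4.** $y_1$ and $x_1$ have finite second moments. Fourth moments are required only where stated.

By A3 and A4, $\Sigma=E\,x_1x_1^T$ is positive definite and $EF<\infty$.

Let $\Gamma_\gamma\subset\mathbb R^{d_\gamma}$ be the section of $\Gamma$ belonging to $\gamma$, in the coordinates $\eta$. It carries a prior density, so it is understood to have non-empty interior. By A1 it is then the closure of that interior. Put $M_\gamma^*=\max_{\Gamma_\gamma}M$.

**Definition 1.** A model $\gamma$ is *regular* if there are an interior point $\eta_\gamma^*$ of $\Gamma_\gamma$ and $\lambda>0$ such that
$$M(\eta)\le M(\eta^*_\gamma)-2\lambda\|\eta-\eta_\gamma^*\|^2\qquad\text{for all }\eta\in\Gamma_\gamma.\tag{4}$$

**Proposition 1.** *Assume A1–A4, and that $M$ attains its maximum over $\Gamma_\gamma$ at an interior point. Then $\gamma$ is regular in each of these cases:*

*(i) the maximizer is unique and $M$ has a nonsingular Hessian there;*

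*(ii) $\gamma$ has symmetric Normal errors, or it has symmetric Laplace errors and $s_0$ is bounded away from zero on compact sets.*

RR take (i) to hold for every model. It is asserted in their Propositions 3 and 4, on which their Bayes factor proof rests, and is deduced there from concavity. Regularity therefore asks for nothing beyond what they use. For asymmetric models it does not follow from their other conditions (Section 6.1).

### 4.2. The posterior mode and a quadratic bound

Let
$$Q_\gamma=\max_{\eta\in\Gamma_\gamma}e^{\ell(\eta)}p(\eta\mid\gamma),$$
and let the posterior mode $\tilde\eta_\gamma$ be any measurable maximizer. We need only crude information about it.

**Proposition 2.** *Under A1–A4, for every model $\gamma$,*
$$n^{-1}\log Q_\gamma\xrightarrow{P}M_\gamma^*,\qquad n^{-1}\log p(\tilde\eta_\gamma\mid\gamma)\xrightarrow{P}0.$$
*If $\gamma$ is regular, then also $\tilde\eta_\gamma\xrightarrow{P}\eta_\gamma^*$.*

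The next result is the bound announced in the introduction. It holds for every $n$.

**Proposition 3.** *Assume A1–A4, that $\gamma$ is regular and that $EF^2<\infty$. There is a random variable $Z_n\ge0$ with $EZ_n\le\pi d_\gamma EF^2/(2\lambda)$ such that*
$$\ell(\eta)\le\ell(\eta_\gamma^*)+Z_n-\lambda n\|\eta-\eta_\gamma^*\|^2\qquad\text{for all }\eta\in\Gamma_\gamma.\tag{5}$$

## 5. Model selection

### 5.1. Integrated likelihood

The integrated likelihood and its Laplace approximation are
$$p(y\mid\gamma)=\int_{\Gamma_\gamma}e^{\ell(\eta)}p(\eta\mid\gamma)\,d\eta,\qquad 
\hat p(y\mid\gamma)=\frac{(2\pi)^{d_\gamma/2}\,Q_\gamma}{|\det H_\gamma|^{1/2}},\tag{6}$$
where $H_\gamma=J(\tilde\eta_\gamma)-\nabla^2\log p(\tilde\eta_\gamma\mid\gamma)$. Our results hold whether the prior term in $H_\gamma$ is kept or omitted. It is omitted for a local prior that is not twice continuously differentiable.

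For $k=1$, $J=-\nabla^2\ell$, with zero residuals counted as positive. For $k=2$, RR use the expected information under asymmetric Laplace errors. In our coordinates it is
$$v^TJ(\eta)v=\sum_{i=1}^n\left[\frac{\{e^{-\tau/2}x_i^Tv_\theta-(1-\alpha^2)v_\xi\}^2}{1-\alpha^2}+(1-\alpha^2)v_\xi^2+\frac{v_\tau^2}{4}\right],\tag{7}$$
where the entries of $v$ excluded by $\gamma$ are zero.

**Proposition 4.** *Assume A1–A4, and that $\gamma$ is regular if it has Normal tails. With probability tending to one, all eigenvalues of $H_\gamma$ lie between $cn$ and $C\{n+1/p(\tilde\eta_\gamma\mid\gamma)\}$.*

### 5.2. Bayes factor rates

Let $(\eta^*,k^*)$ be the maximizer of $M_k(\eta)$ over $\Gamma$ and $k=1,2$. The optimal model $\gamma^*$ has tails $k^*$, and $S_{\gamma^*}$ consists of the non-zero entries of $(\theta^*,\xi^*)$. As in RR, this definition presupposes that the maximizer is unique. Write $\gamma^*\subset\gamma$ if $\gamma$ has tails $k^*$ and $S_{\gamma^*}\subset S_\gamma$.

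**Proposition 5.** *Assume A1–A4, let the prior be local, pMOM or peMOM, and let $\gamma\ne\gamma^*$.*

*(i) Suppose that $\gamma^*\not\subset\gamma$, and that each of the two models is regular if it has Normal tails. Then*
$$\frac1n\log\frac{\hat p(y\mid\gamma)}{\hat p(y\mid\gamma^*)}\xrightarrow{P}-a_1,\qquad a_1=M^*_{\gamma^*}-M^*_\gamma>0.$$

*(ii) Suppose that $\gamma^*\subset\gamma$, that $\gamma$ is regular and, if $k^*=1$, that $y_1$ and $x_1$ have finite fourth moments. Put $\nu=d_\gamma-d_{\gamma^*}$. Then*
$$\frac{\hat p(y\mid\gamma)}{\hat p(y\mid\gamma^*)}=O_p(b_n),\qquad b_n=\begin{cases}n^{-\nu/2}&\text{local},\\ n^{-3\nu/2}&\text{pMOM},\\ e^{-c\sqrt n}\ \text{ for some }c>0&\text{peMOM}.\end{cases}$$

These are the rates of RR, slightly sharpened in two cases. First, $\nu$ also counts a spurious asymmetry parameter, so $\nu\ge p_\gamma-p_{\gamma^*}$. Second, a model that contains all needed parameters but has the wrong tails falls under (i), and an exponential rate is faster than any $b_n$.

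**Corollary 1.** *Part (i) holds for the exact Bayes factor $p(y\mid\gamma)/p(y\mid\gamma^*)$, with no regularity assumption. Part (ii) holds for it if, in addition, $M$ is twice differentiable at $\eta^*$.*

## 6. Examples

The statement in RR lists only A1–A3. We show that neither regularity nor the moment condition can be removed from Proposition 5(ii). This section is not needed for the proof.

In both examples $p=1$, $\Gamma$ is a box, the prior is local and the only free parameter of $\gamma^*$ is $\tau$. Let $\tilde\tau$ be its posterior mode. We have $\det H_\gamma=O_p(n^3)$, and Propositions 1(ii) and 4 bound $H_{\gamma^*}$ from below. Bounding $Q_\gamma$ from below by the value at a point with $\tau=\tilde\tau$ gives, uniformly over $(\theta,\alpha)$ allowed by $\gamma$,
$$\log\frac{\hat p(y\mid\gamma)}{\hat p(y\mid\gamma^*)}\ge\frac{e^{-q\tilde\tau/2}}q\sum_{i=1}^n(\rho_{0,0}-\rho_{\theta,\alpha})(y_i,x_i)-O_p(\log n).\tag{8}$$

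### 6.1. A degenerate optimum

Let $x_i=1$, and let $y_i=\epsilon_i$ have density
$$s_0(y)=\tfrac18y^2e^{-|y|}+\tfrac1{24}I(|y|\le6).$$
All moments are finite, $E|y_1|=3$ and $Ey_1^2=12$. Condition A5 of RR, which exchanges derivatives with integrals over $x_1$, is trivial because $x_1$ is constant.

Take $q=2$ and put $A(\theta)=E(\theta-y_1)_+^2$. Then $A(0)=6$, $A'(0)=3$, $A''(0)=1$ and $A'''(\theta)=2s_0(\theta)=1/12+O(\theta^2)$. Hence
$$A(6t)=6(1+t)^3-3t^3+O(|t|^5).$$
By symmetry and Hölder's inequality,
$$E\rho_{6t,\alpha}=\frac{A(6t)}{(1+\alpha)^2}+\frac{A(-6t)}{(1-\alpha)^2}\ge\frac{\{A(6t)^{1/3}+A(-6t)^{1/3}\}^3}{4}=12+12t^4+O(|t|^5).$$
At $t=0$ equality requires $\alpha=0$. So $(\theta,\vartheta,\alpha)=(0,12,0)$ is the unique maximizer of $M_1$ on a small box $\Gamma$ centred there. At that point $M_1=-\frac12\log(24\pi e)>-\log(6e)\ge M_2$. For small $\Gamma$, therefore, $\gamma^*$ is the symmetric Normal model with no covariate.

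Let $\gamma$ add both $\theta$ and $\alpha$. Substituting $\alpha=t$ above gives $E\rho_{6t,t}=12+O(t^4)$. Also
$$\rho_{6t,t}-\rho_{0,0}=2t\,y(|y|-6)+R_t(y),\qquad|R_t(y)|\le Ct^2(1+y^2),$$
and the linear term has mean zero. For $t=\pm n^{-1/4}$, the sum $\sum_iR_t(y_i)$ thus has bounded mean and variance. With the better sign, the right side of (8) is at least
$$c\,n^{-1/4}\Big|\sum_iy_i(|y_i|-6)\Big|-O_p(\log n).$$
This tends to infinity in probability, by the central limit theorem. The Bayes factor selects the overfitted model, although all of A1–A5 in RR hold.

### 6.2. Too few moments

Fix $q\in\{1,2\}$. Let $x_i=\pm1$ with equal probabilities. Let $y_i=\epsilon_i$ be standard Normal, contaminated with a small probability by a Student law with $3q/2$ degrees of freedom. Take $\Gamma$ large. Then $k^*=3-q$: for $q=1$ because $M_1=-\infty$, and for $q=2$ by continuity in the contamination probability.

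The residual $y_1-x_1\theta$ is symmetric, so
$$E\rho_{\theta,\alpha}=\tfrac12E|y_1-x_1\theta|^q\,\{(1+\alpha)^{-q}+(1-\alpha)^{-q}\}.$$
This has a unique, non-degenerate minimum at $(0,0)$. Let $\gamma$ add $\alpha$ to $\gamma^*$. It is regular by Proposition 1(i).

Put $T_n=\sum_i\operatorname{sign}(y_i)|y_i|^q$. Since
$$\rho_{0,\alpha}-\rho_{0,0}=q\alpha\operatorname{sign}(y)|y|^q+O(\alpha^2|y|^q),$$
the better of $\alpha=\pm n^{-1/2}$ in (8) gives the lower bound $cn^{-1/2}|T_n|-O_p(\log n)$. The summands of $T_n$ are symmetric, with tail probabilities asymptotic to a multiple of $t^{-3/2}$. Hence $n^{-2/3}T_n$ converges in distribution to a non-degenerate stable law (Feller, 1971, Section XVII.5), and the Bayes factor again diverges.

## 7. Discussion

The rates for spurious parameters are upper bounds, so a one-sided bound on the log-likelihood is enough to prove them. The bound (5) uses only independence, the Lipschitz property (2) and the growth condition (4), so it applies to other non-smooth losses. The price is that we obtain no limiting distribution for the Bayes factor and no optimal constant in the peMOM rate.

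In Proposition 5(i), regularity serves only to keep the observed Hessian in (6) away from singularity. We have not determined whether it can be dropped there for Normal tails. It is not needed for Laplace tails or for exact Bayes factors.

## Supplementary material: Proofs

The proof of Proposition 5 consists of Sections S2–S5.

### S1. Proof of Proposition 1

*Part (i).* At an interior maximum the gradient vanishes, and a nonsingular Hessian is negative definite. Taylor's formula gives (4) near the maximizer. Elsewhere on the compact set $\Gamma_\gamma$, $M^*_\gamma-M$ is bounded below by a positive constant, so (4) holds after decreasing $\lambda$.

*Part (ii).* Let $(\theta^\circ,\tau^\circ)$ be the interior maximizer and $R(\theta)=E|y_1-x_1^T\theta|^q$. Then $\nabla R(\theta^\circ)=0$ and $R(\theta^\circ)=e^{q\tau^\circ/2}$. With $t=q(\tau-\tau^\circ)/2$,
$$q\{M_\gamma^*-M(\theta,\tau)\}=e^{-q\tau/2}\{R(\theta)-R(\theta^\circ)\}+(e^{-t}-1+t).$$
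The last term is at least $ct^2$ on $\Gamma_\gamma$. Put $h=\theta-\theta^\circ$. For $q=2$, $R(\theta)-R(\theta^\circ)=h^T\Sigma h$. For $q=1$,
$$R(\theta)-R(\theta^\circ)=2E\Big[(x_1^Th)^2\int_0^1(1-w)\,s_0\{x_1^T(\theta^\circ+wh-\theta_0)\}\,dw\Big].$$
For each $K$ this is at least a positive multiple of $E[(x_1^Th)^2I(\|x_1\|\le K)]$, which is a positive definite form in $h$ when $K$ is large. ∎

### S2. Proof of Proposition 2

Let $\Delta_n=\sup_{\Gamma_\gamma}|\ell/n-M|$. By (2), $\Delta_n$ exceeds the corresponding maximum over a finite $\delta$-net by at most $\delta\{n^{-1}\sum_iF(y_i,x_i)+EF\}$. Since $\delta$ is arbitrary, the law of large numbers gives $\Delta_n\xrightarrow{P}0$.

For any fixed $\eta\in\Gamma_\gamma$ with $p(\eta\mid\gamma)>0$,
$$M(\eta)-\Delta_n+\frac{\log p(\eta\mid\gamma)}n\ \le\ \frac{\log Q_\gamma}n\ \le\ M(\tilde\eta_\gamma)+\Delta_n+\frac{\log p(\tilde\eta_\gamma\mid\gamma)}n.$$
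Such $\eta$ are dense, so $M(\eta)$ can be taken arbitrarily close to $M^*_\gamma$. On the right, $M(\tilde\eta_\gamma)\le M_\gamma^*$ and $\log p(\tilde\eta_\gamma\mid\gamma)\le C$. This forces both stated limits, and also $M(\tilde\eta_\gamma)\xrightarrow{P}M_\gamma^*$. For a regular model, (4) then gives $\tilde\eta_\gamma\xrightarrow{P}\eta^*_\gamma$. ∎

### S3. Proof of Proposition 3

The plan is to replace the contribution of each observation by a linear function, after which the supremum is explicit.

Let $h$ range over the compact set $\Gamma_\gamma-\eta_\gamma^*$. Put $D_i(h)=(m_{\eta^*_\gamma+h}-m_{\eta^*_\gamma})(y_i,x_i)$ and
$$Z_n=\sup_h\Big\{\sum_{i=1}^n[D_i(h)-ED_i(h)]-\lambda n\|h\|^2\Big\}.$$
Taking $h=0$ shows that $Z_n\ge0$. By (4), $ED_i(h)\le-2\lambda\|h\|^2$, which gives (5). It remains to bound $EZ_n$.

Let $D_i'$ be computed from an independent copy $(y_i',x_i')$ of the data. The function $f_i=D_i-D_i'$ is Lipschitz with constant $L_i=F(y_i,x_i)+F(y_i',x_i')$, and it changes sign when the two copies are swapped. With independent uniform signs $\sigma_i$, Jensen's inequality therefore gives
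$$EZ_n\le E\sup_h\Big\{\sum_i\sigma_if_i(h)-\lambda n\|h\|^2\Big\}.\tag{9}$$

Next comes Maurer's contraction step. Let $v\sim N(0,\frac\pi2I_{d_\gamma})$, so that $E|v^Th|=\|h\|$. For a fixed bounded function $B$, a fixed $L$-Lipschitz function $f$ and a uniform sign $\sigma$,
$$\begin{aligned}
2E\sup_h\{B(h)+\sigma f(h)\}&=\sup_{h,h'}\{B(h)+B(h')+f(h)-f(h')\}\\
&\le E\sup_{h,h'}\{B(h)+B(h')+L|v^T(h-h')|\}\\
&=2E\sup_h\{B(h)+Lv^Th\}.
\end{aligned}$$
The inequality uses $f(h)-f(h')\le L\,E|v^T(h-h')|$. In the last step the absolute value can be dropped because $h$ and $h'$ are interchangeable, and $-v$ has the same law as $v$.

Apply this to (9) for $i=1,\dots,n$ in turn, each time conditioning on all other variables. It replaces $\sigma_if_i(h)$ by $L_iv_i^Th$, where the $v_i$ are independent copies of $v$. Completing the square,
$$EZ_n\le E\sup_{h\in\mathbb R^{d_\gamma}}\Big\{h^T\sum_iL_iv_i-\lambda n\|h\|^2\Big\}=\frac{E\|\sum_iL_iv_i\|^2}{4\lambda n}=\frac{\pi d_\gamma EL_1^2}{8\lambda}\le\frac{\pi d_\gamma EF^2}{2\lambda}.\qquad∎$$

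### S4. Proof of Proposition 4

*The prior term.* The Hessian of $\log u_\gamma$ is bounded on $\Gamma_\gamma$. For the non-local priors, $-\log\kappa_j$ equals $-2\log|\eta_j|$ or $\exp\{\log g_j(\tau)-2\log|\eta_j|\}$. Both are convex on each side of $\eta_j=0$, as $\log g_j$ is affine. Their Hessians have norm at most $C\eta_j^{-2}$ and $C\eta_j^{-4}$ respectively. In either case this is at most $C/\kappa_j\le C/p(\eta\mid\gamma)$, because all factors in (3) are bounded.

The eigenvalues of $-\nabla^2\log p(\eta\mid\gamma)$ thus lie in $[-C,\,C/p(\eta\mid\gamma)]$. It remains to show that those of $J(\tilde\eta_\gamma)/n$ lie in $[c,C]$ with probability tending to one.

*Laplace tails.* Uniformly on $\Gamma_\gamma$, the form (7) lies between two positive multiples of $\sum_i\{(x_i^Tv_\theta)^2+v_\tau^2+v_\xi^2\}$. The claim follows because $X^TX/n$ converges to the positive definite matrix $\Sigma$.

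*Normal tails.* On bounded sets, $\|\nabla^2m_\eta\|\le C(1+|y|+\|x\|)^2$. Moreover, $\nabla^2m_\eta$ is continuous at $\eta^*_\gamma$ unless the residual there is zero, which has probability zero. By dominated convergence,
$$\omega(\delta)=E\sup_{\|\eta-\eta^*_\gamma\|\le\delta}\|\nabla^2m_\eta-\nabla^2m_{\eta^*_\gamma}\|\longrightarrow0\qquad\text{as }\delta\to0.$$
Since $\tilde\eta_\gamma\xrightarrow{P}\eta_\gamma^*$, the law of large numbers, applied to this supremum and to $\nabla^2m_{\eta^*_\gamma}$, gives
$$J(\tilde\eta_\gamma)/n\xrightarrow{P}V=-E\nabla^2m_{\eta_\gamma^*}.$$
Along a segment starting at $\eta_\gamma^*$, $m_\eta$ is almost surely $C^1$ and piecewise $C^2$. Taking expectations in Taylor's formula,
$$M(\eta^*_\gamma+h)=M(\eta_\gamma^*)+h^TE\nabla m_{\eta^*_\gamma}-\tfrac12h^TVh+O\{\omega(\|h\|)\|h\|^2\}.$$
As $\eta^*_\gamma$ is interior, (4) forces the linear term to vanish and the eigenvalues of $V$ to be at least $4\lambda$. ∎

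### S5. Proof of Proposition 5

*Part (i).* Propositions 2 and 4 give $\log|\det H_\gamma|=o_p(n)$. Hence $n^{-1}\log\hat p(y\mid\gamma)\xrightarrow{P}M_\gamma^*$, and likewise for $\gamma^*$. The maximum $M_\gamma^*$ is attained, and $\gamma$ does not contain the unique optimum $(\eta^*,k^*)$. So $M_\gamma^*<M_{\gamma^*}^*$.

*Part (ii).* Here $\eta^*_\gamma=\eta^*$, and $\gamma^*$ inherits regularity from $\gamma$. The moment conditions give $EF^2<\infty$. By the definition of $\gamma^*$ we have $p(\eta^*\mid\gamma^*)>0$, so
$$Q_{\gamma^*}\ge c\,e^{\ell(\eta^*)}.$$
Also $p(\tilde\eta_{\gamma^*}\mid\gamma^*)\xrightarrow{P}p(\eta^*\mid\gamma^*)$ by Proposition 2. Proposition 4 then gives
$$|\det H_{\gamma^*}|/|\det H_\gamma|=O_p(n^{-\nu}).$$

Let $S=S_\gamma\setminus S_{\gamma^*}$. It has $\nu$ elements, and $\eta^*_j=0$ for $j\in S$. By (3), $p(\eta\mid\gamma)\le C\prod_{j\in S}\bar\kappa(\eta_j)$ on $\Gamma_\gamma$. Here $\bar\kappa(t)$ is $1$, $t^2$ or $e^{-g/t^2}$, and $g>0$ is a lower bound for the $g_j(\tau)$. Therefore
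$$p(\eta\mid\gamma)\,e^{-\lambda n\|\eta-\eta^*\|^2}\le C\beta_n^\nu,\qquad
\beta_n=\sup_t\bar\kappa(t)e^{-\lambda nt^2}=\begin{cases}1&\text{local},\\(e\lambda n)^{-1}&\text{pMOM},\\ e^{-2\sqrt{g\lambda n}}&\text{peMOM}.\end{cases}\tag{10}$$
By (5) and (10), $Q_\gamma\le Ce^{\ell(\eta^*)+Z_n}\beta_n^\nu$, and $Z_n=O_p(1)$ by Markov's inequality. Substituting in (6),
$$\frac{\hat p(y\mid\gamma)}{\hat p(y\mid\gamma^*)}=O_p\big(n^{-\nu/2}\beta_n^\nu\big)=O_p(b_n).\qquad∎$$

### S6. Proof of Corollary 1

*Part (i).* The quantity $n^{-1}\log p(y\mid\gamma)$ is within $\Delta_n$ of $n^{-1}\log\int_{\Gamma_\gamma} e^{nM(\eta)}p(\eta\mid\gamma)\,d\eta$. The latter tends to $M^*_\gamma$, because $M$ is continuous and every neighbourhood of a maximizer has positive prior mass.

*Part (ii).* Split the quadratic term of (5) into two halves. Use one in (10), with $\lambda/2$ in place of $\lambda$, and integrate the other. This gives
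$$p(y\mid\gamma)\le Ce^{\ell(\eta^*)+Z_n}\beta_{n/2}^\nu\,n^{-d_\gamma/2}.$$
For the denominator, integrate only over the ball of radius $n^{-1/2}$ about $\eta^*$ in $\Gamma_{\gamma^*}$, where the prior is at least $c$ for large $n$. Uniformly on this ball, $\ell(\eta)-\ell(\eta^*)$ has variance at most $EF^2$ by (2), and bounded mean by Taylor's formula for $M$. Its average over the ball is thus $O_p(1)$. Jensen's inequality gives
$$p(y\mid\gamma^*)\ge e^{\ell(\eta^*)-O_p(1)}\,n^{-d_{\gamma^*}/2}.$$
Dividing the two bounds completes the proof. ∎
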